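# Arrowhead completeness from few conditional independencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

One minimal conditional independence for every separable pair of nodes is known to yield all invariant arrowheads of a causal model. We ask how many are really needed. If the independencies among $n$ variables are those of a DAG, or of any ancestral graph without bidirected edges, the worst-case answer is $\Theta(n^{5/4})$. The upper bound uses four rules that are valid under latent confounding and selection bias. The lower bound holds for every sound method of inference. If the independencies need not be minimal, the answer is exactly $n-2$. With bidirected edges it is $\Theta(n^2)$, minimal or not.

## 1 Introduction

Constraint-based causal discovery rests on two kinds of decisions. A dependence is established by rejecting a null hypothesis, whereas an independence has to be accepted for lack of evidence against it. It is therefore natural to ask how many independencies one must accept to justify the causal conclusions in an output graph.

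Claassen and Heskes [1] showed that all invariant arrowheads, the statements '$Y$ is not a cause of $X$' for adjacent nodes, follow from minimal independencies by two rules. They also showed that one minimal independence per separable pair is enough, which is quadratically many in general. But their rules never consult the skeleton, and one independence can produce many arrowheads. So there is no evident reason why every pair should contribute.

We determine how many independencies are needed, in the worst case over models with $n$ observed variables.

| independence structure | minimal independencies | arbitrary independencies |
|---|---|---|
| no bidirected edges (e.g. a DAG) | $\Theta(n^{5/4})$ | exactly $n-2$ |
| any maximal ancestral graph | $\Theta(n^2)$ | $\Theta(n^2)$ |

The exponent $5/4$ comes from paths of the form $Y_1\leftarrow X_1\to Y_2\leftarrow X_2\to Y_3$. An independence between the two ends can serve many such paths at once, and $n^{5/4}$ is the number of edges at which paths of length four are forced to share their ends.

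Section 2 fixes terminology and assumptions. Section 3 reviews earlier work and makes the question precise. Section 4 gives the inference rules. Section 5 proves the main result, and Section 6 fills in the rest of the table.

## 2 Graphical model preliminaries

### 2.1 Terminology

A *causal DAG* has $n$ observed nodes, any number of hidden nodes, and a set $\mathbf S$ of selection nodes. An *independence* $U\perp\!\!\!\perp V\mid\mathbf W$ concerns two single observed nodes and a set of other observed nodes. It holds when $\mathbf W\cup\mathbf S$ d-separates $U$ and $V$. The nodes of $\{U,V\}\cup\mathbf W$ *occur* in it. Every node is its own ancestor and descendant. We write $Y\not\Rightarrow X$ when $Y$ is an ancestor of neither $X$ nor any node in $\mathbf S$.

**Definition 1.** An independence $U\perp\!\!\!\perp V\mid\mathbf W$ is *minimal*, written $[U\perp\!\!\!\perp V\mid\mathbf W]$, if no proper subset of $\mathbf W$ separates $U$ and $V$. A node $Y$ *destroys* an independence $U\perp\!\!\!\perp V\mid\mathbf W$ if $Y$ does not occur in it and $U\not\perp\!\!\!\perp V\mid\mathbf W\cup\{Y\}$.

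The independencies are represented by a *maximal ancestral graph* (MAG) $\mathcal G$ on the observed nodes [3]. Two nodes are nonadjacent in $\mathcal G$ iff some set separates them. A node with an undirected edge receives no arrowheads. If $Y\not\Rightarrow X$, then $X$ is not a descendant of $Y$ in $\mathcal G$.

An arrowhead at $Y$ on an edge from $X$ means $Y\not\Rightarrow X$. It is *invariant* if it appears in every MAG with the same independencies. An edge $X\to Y$ has *tail* $X$ and *head* $Y$. It is a *v-edge* if $Y$ has another parent that is not adjacent to $X$. The arrowhead of a v-edge is invariant.

A walk is *open* given $\mathbf W$ if its colliders are in $\mathbf W$ and its noncolliders are not. We use the standard fact that, for $U,V\notin\mathbf W$, each of the following is equivalent to $U\not\perp\!\!\!\perp V\mid\mathbf W$:

- some walk between $U$ and $V$ is open given $\mathbf W$;
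- some path between them has no noncollider in $\mathbf W$ and all colliders in $An(\mathbf W)$;
- some walk between them has no noncollider in $\mathbf W$ and all colliders in $An(\{U,V\}\cup\mathbf W)$.

This applies to MAGs, and to DAGs in which hidden common causes are drawn as bidirected edges.

### 2.2 Assumptions

As in [1], we assume an underlying causal DAG, the causal Markov and faithfulness conditions, and the large sample limit.

We call a MAG *unconfounded* if it has no bidirected edges. This includes all DAGs, and allows undirected edges due to selection. It is a condition on the instance only. The inference is never allowed to assume that hidden variables or selection are absent.

## 3 Certifying arrowheads

The FCI algorithm [4] finds a separating set for each nonadjacent pair and then applies graphical orientation rules. Seven of these, listed as $\mathcal R0\text b$–$\mathcal R4\text b$ in [1], produce all invariant arrowheads [5, 6]. In [1] they are replaced by two rules on minimal independencies, and [1, Lemma 11] shows that any one minimal independence per nonadjacent pair suffices. This was extended to tails in [2], and arrowheads of this kind guide the search of FCI+ [7].

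More recent work counts the tests needed to learn a coarsened graph [8], to learn an equivalence class [9], or to test membership in one [10]. Faller and Janzing [11] study when the outcome of a test is implied by other tests. For the number of independencies behind the arrowheads, we know of no earlier subquadratic bound, even for DAGs, and of no superlinear lower bound.

A lower bound should not depend on a particular set of rules, so we define the quantity through the causal explanations that remain possible.

**Definition 2.** Let $\mathcal I$ be a set of independencies that hold in $\mathcal G$. A *rival* for $\mathcal I$ is a causal DAG over the same observed nodes in which all members of $\mathcal I$ hold, as well as all dependencies of $\mathcal G$. The set $\mathcal I$ *certifies* $Y\not\Rightarrow X$ if this is true in every rival. It is *arrowhead complete* if it certifies every invariant arrowhead of $\mathcal G$.

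In words: dependencies are free, and we pay for each independence that we accept. The set $\mathcal I$ may be chosen with knowledge of $\mathcal G$. Its size measures the evidence that the arrowheads require, and not the cost of finding that evidence.

Most of our rivals come from one construction. An edge $X\to Y$ of a DAG is *covered* if $Pa(Y)=Pa(X)\cup\{X\}$. Reversing a covered edge gives a DAG with the same independencies [12].

**Lemma 1.** Let $\mathcal G$ be a DAG, and let $\mathcal G^+$ be a DAG obtained from it by adding edges, in which $X\to Y$ is covered. If $\mathcal I$ certifies $Y\not\Rightarrow X$, then some member of $\mathcal I$ fails in $\mathcal G^+$.

*Proof.* Adding edges preserves dependencies. If all of $\mathcal I$ held in $\mathcal G^+$, then reversing $X\to Y$ would give a rival in which $Y$ causes $X$. □

## 4 Non-causal relations from independence patterns

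We start from three known facts. For (i) and (ii) see [1, Lemmas 1, 2] and [2, Lemma 2], which build on [4]. For (iii) see [1, Lemmas 7, 8].

**Lemma 2.** Let $U\perp\!\!\!\perp V\mid\mathbf W$ hold in a causal DAG.

(i) If it fails when $X$ is removed from $\mathbf W$, then $X\in An(\{U,V\}\cup(\mathbf W\setminus\{X\})\cup\mathbf S)$. If it is minimal, then $\mathbf W\subseteq An(\{U,V\}\cup\mathbf S)$.

(ii) If $Y$ destroys it, then $Y\not\Rightarrow X$ for every $X$ that occurs in it.

(iii) A node that does not occur in it destroys it iff that node is dependent on both $U$ and $V$ given $\mathbf W$.

Two consequences will be used. For DAGs, the second is due to [13].

**Corollary 3.** (a) If $Y$ destroys an independence, then so does every descendant of $Y$ in $\mathcal G$. (b) If an independence is not minimal, then some single node can be removed from its conditioning set without losing it.

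*Proof.* (a) By (ii), a directed path from $Y$ avoids all nodes that occur in the independence. It therefore extends the open walks from $U$ and from $V$ to $Y$, and (iii) applies.

(b) Suppose no single node can be removed. By (i) and acyclicity, $\mathbf W\subseteq An(\{U,V\}\cup\mathbf S)$. By (ii), no node of $\mathbf W$ destroys any independence between $U$ and $V$. So a separating proper subset of $\mathbf W$ can be enlarged, one node at a time, until only one node is missing. This is a contradiction. □

Our inference uses four rules.

1. If $Y$ destroys an independence in which $X$ occurs, then $Y\not\Rightarrow X$.
2. If $[Y\perp\!\!\!\perp Z\mid\mathbf W]$, $X\in\mathbf W$ and $X\not\Rightarrow Z$, then $Y\not\Rightarrow X$ and $Y\not\Rightarrow Z$.
3. If $[U\perp\!\!\!\perp V\mid\mathbf W]$ and $Y\not\Rightarrow T$ for each $T\in\{U,V\}\setminus\{Y\}$, then $Y\not\Rightarrow X$ for all $X\in\mathbf W$.
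4. If $T\perp\!\!\!\perp U\mid\mathbf Q$, $Y\not\perp\!\!\!\perp U\mid\mathbf Q$, and $Y\not\Rightarrow X$ for all $X\in\{U\}\cup\mathbf Q$, then $Y\not\Rightarrow T$.

The rules are not new. Rules (1) and (2) are essentially those of [1], rule (3) is an instance of the logical inference in [2], and rule (4) is a version of a rule in [14]; see also [15].

We say that $\mathcal I$ *derives* a statement if it follows by these rules from the independencies in $\mathcal I$ and the dependencies of $\mathcal G$. It *orients* an edge $X\to Y$ if it derives $Y\not\Rightarrow X$.

**Lemma 4.** Whatever $\mathcal I$ derives, it certifies.

*Proof.* A rival has all dependencies of $\mathcal G$, so members of $\mathcal I$ keep their minimality and their destroyers. Rule (1) is Lemma 2(ii). In rule (2), Lemma 2(i) makes $X$ an ancestor of $Y$, and both conclusions follow. In rule (3), Lemma 2(i) extends a directed path from $Y$ to $X$ to one that reaches $U$, $V$ or $\mathbf S$. This closes a cycle or contradicts a premise. In rule (4), a directed path from $Y$ to $T$ would avoid $\mathbf Q\cup\mathbf S$, and so extend an open walk from $U$ to $Y$ into one from $U$ to $T$. □

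The next lemma is a variant of [1, Lemma 9] for nodes that need not be adjacent.

**Lemma 5.** Suppose $T\perp\!\!\!\perp U\mid\mathbf W$ and $Y\not\perp\!\!\!\perp U\mid\mathbf W$. Then there are $U'$ and $\mathbf Q$, with $\{U'\}\cup\mathbf Q\subseteq\{U\}\cup\mathbf W$, such that $[T\perp\!\!\!\perp U'\mid\mathbf Q]$ and $Y\not\perp\!\!\!\perp U'\mid\mathbf Q$.

*Proof.* Among the pairs $(U',\mathbf Q)$ that satisfy everything except possibly minimality, take one with $|\mathbf Q|$ least. Suppose the independence is not minimal. By Corollary 3(b), $T\perp\!\!\!\perp U'\mid\mathbf Q'$ for some $\mathbf Q'=\mathbf Q\setminus\{Q\}$ with $Q\in\mathbf Q$. By our choice, $Y\perp\!\!\!\perp U'\mid\mathbf Q'$.

The node $Q$ destroys this last independence, so it is dependent on both $Y$ and $U'$ given $\mathbf Q'$. It does not destroy $T\perp\!\!\!\perp U'\mid\mathbf Q'$, so Lemma 2(iii) gives $T\perp\!\!\!\perp Q\mid\mathbf Q'$. Thus $(Q,\mathbf Q')$ is a smaller pair, a contradiction. □

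Say that $Y$ *clears* $T$ if some set of at most two minimal independencies derives $Y\not\Rightarrow T$. In that case $T$ is not a descendant of $Y$ in $\mathcal G$.

**Lemma 6.** Let $I$ be a minimal independence that is destroyed by $Y$ but not by $T$.

(a) $Y$ clears $T$.

(b) There is a set of at most two minimal independencies that orients every edge $T\to C$ whose head is not cleared by $Y$.

*Proof.* (a) If $T$ occurs in $I$, use rule (1). Otherwise, by Lemma 2(iii), we can write $I$ as $U\perp\!\!\!\perp V\mid\mathbf W$ with $T\perp\!\!\!\perp U\mid\mathbf W$ and $Y\not\perp\!\!\!\perp U\mid\mathbf W$. Let $K$ be the independence $[T\perp\!\!\!\perp U'\mid\mathbf Q]$ given by Lemma 5. By rules (1) and (4), $\{I,K\}$ derives $Z\not\Rightarrow T$ for every destroyer $Z$ of $I$ with $Z\not\perp\!\!\!\perp U'\mid\mathbf Q$. This includes $Z=Y$.

(b) By (a), a child $C$ that is not cleared by $Y$ destroys $I$. If $T$ occurs in $I$, then $I$ orients $T\to C$. Otherwise $\{I,K\}$ orients it, unless $C\perp\!\!\!\perp U'\mid\mathbf Q$. But in that case Lemma 5, with $C$ in place of $T$, gives a minimal independence that together with $I$ derives $Y\not\Rightarrow C$. So $Y$ would clear $C$. □

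Finally we describe the invariant arrowheads at a single node. Let $\mathcal G$ be unconfounded. Order its nodes so that those with an undirected edge come first, and every node follows its parents. Let $\mathbf P(Y)$ be the set of parents whose edge has an invariant arrowhead at $Y$. As in Chickering's treatment of compelled edges [12], we look at a last parent.

**Lemma 7.** If $\mathcal G$ is unconfounded and $\mathbf P(Y)\neq\varnothing$, then one of the following holds.

(α) Two nonadjacent parents $Z,Z'$ of $Y$ have a separating set $\mathbf W$ with $\mathbf P(Y)\subseteq\{Z,Z'\}\cup\mathbf W$.

(β) There are $X\in\mathbf P(Y)$ and $Z\in\mathbf P(X)$, with $Z$ not adjacent to $Y$, such that every set separating $Z$ and $Y$ contains $\mathbf P(Y)$.

*Proof.* Let $X$ be the last node of $\mathbf P(Y)$. Let $\mathbf A$ be the shortest initial segment of the order that contains $X$ and all nodes with an undirected edge. Then $X$ has no child in $\mathbf A$.

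Two nonadjacent parents $Z,Z'$ of $Y$ lie in $\mathbf P(Y)\subseteq\mathbf A$. The set $\mathbf A$ contains all parents and undirected neighbours of its members. So a path that connects $Z$ and $Z'$ given $\mathbf A\setminus\{Z,Z'\}$ stays inside $\mathbf A$, and its interior nodes are all colliders. Without bidirected edges, it has a single interior node. Hence (α) holds if $Z$ and $Z'$ have no common child in $\mathbf A$. In particular it holds if $X\to Y$ is a v-edge.

Otherwise $X$ is adjacent to all other parents of $Y$. Consider the graphical rule that puts the arrowhead on $X\to Y$.

- It is not $\mathcal R0$b, which orients v-edges, or $\mathcal R4$b, which creates bidirected edges.
- Rules $\mathcal R2$a, $\mathcal R2$b and $\mathcal R4$a require a child of $X$ in $\mathbf P(Y)$, contrary to the choice of $X$.
- Rule $\mathcal R3$ requires nonadjacent parents $Z,Z'$ of $Y$, with $X$ a noncollider between them. Both precede $X$, so $X$ has an undirected edge. Then no node of $\mathbf A$ has a parent, and (α) holds.
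- Rule $\mathcal R1$ requires a node $Z\in\mathbf P(X)$ not adjacent to $Y$. Then $X$ has no undirected edge, so every other $X'\in\mathbf P(Y)$ is a parent of $X$. A set separating $Z$ and $Y$ contains $X$, to block $Z\to X\to Y$. It then also contains $X'$, to block $Z\to X\leftarrow X'\to Y$. This is (β). □

## 5 Arrowheads from few minimal independencies

**Theorem 1.** There are constants $c,C>0$ such that:

(a) for every unconfounded MAG on $n$ nodes, some set of at most $Cn^{5/4}$ minimal independencies derives all invariant arrowheads;

(b) for all large $n$, there is a DAG on $n$ nodes for which every arrowhead complete set of minimal independencies has at least $cn^{5/4}$ members.

*Proof sketch.* Lemma 7 reduces (a) to the v-edges. As long as three independencies orient many of the remaining ones, we take them. When none do, a random walk $Y_1\leftarrow X_1\to Y_2\leftarrow X_2\to Y_3$ usually has a minimal independence between its ends that is destroyed by $Y_2$. So $Y_2$ does not cause the child $Y_1$ of $X_1$. Knowing this for two nonadjacent children of $X_1$ orients $X_1\to Y_2$ by rule (3). The nodes $Y_1$ and $Y_3$ can be drawn from short random lists shared by all edges. For (b) we use a graph with few short paths between any two nodes. The lemmas below give the details. □

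For the upper bound, fix an unconfounded MAG $\mathcal G$. We select two families of minimal independencies.

For each v-edge $e=(X\to Y)$, let $I_e$ be a minimal independence between $X$ and a parent of $Y$ not adjacent to $X$. It is destroyed by $Y$, so it orients $e$. Two v-edges $e,e'$ with the same tail form a *fork*. The fork is *clean* if the head of $e$ does not destroy $I_{e'}$ and the head of $e'$ does not destroy $I_e$.

Next, suppose $Y$ has a parent, and $T$ is neither a parent nor a descendant of $Y$. Then $Pa(Y)$ separates $Y$ and $T$. Indeed, a path leaving $Y$ through a parent is blocked there, and a path leaving through a child is blocked at its first collider. Choose a minimal separating set $Sep(Y,T)\subseteq Pa(Y)$, and call the resulting independence $J(Y,T)$. For all other pairs, $J(Y,T)$ is undefined.

Let $F$ be a set of $m\ge4n^{5/4}$ v-edges, and put

$$r=\frac m{4n},\qquad k=\frac1{20}\Big(\frac{r^4}n\Big)^{1/3},\qquad\varepsilon=\frac kr .$$

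Since $r\le n/8$, we have $\varepsilon\le1/40$. Call $F$ *hard* if no set of at most three minimal independencies orients more than $k$ of its edges. In Lemmas 8–11, $F$ is hard.

**Lemma 8.**

(a) If $X$ occurs in a minimal independence, then at most $k$ edges $X\to Y$ of $F$ have a head that destroys it.

(b) If $Y$ clears $T$ and $J(Y,T)$ is defined, then at most $k$ edges $X\to Y$ of $F$ have $X\in Sep(Y,T)$.

(c) If $Y,Y'$ are the heads of a clean fork, then they are distinct and nonadjacent, $J(Y,Y')$ is defined, and at most $k$ edges $X\to Y$ of $F$ have $X\in Pa(Y')$.

(d) If $Y,Y'$ are the heads of a clean fork and $X\in Pa(Y)$, then $Y'$ clears $X$. It also clears the heads of all but at most $k$ edges of $F$ with tail $X$.

*Proof.* In (a), one independence orients all these edges by rule (1). In (b), three do so by rule (3).

In (c), $Y$ and $Y'$ clear each other by Lemma 6(a), so neither is a descendant of the other. Both have parents and $\mathcal G$ is unconfounded, so they are nonadjacent. All their common parents lie in $Sep(Y,Y')$, and (b) applies.

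In (d), let $e'$ be the edge of the fork with head $Y'$. The node $X$ does not destroy $I_{e'}$, since otherwise its child $Y$ would, by Corollary 3(a). Now apply Lemma 6. □

We now set up the random walk. Repeatedly delete from $F$ all edges out of a node, or all edges into a node, whenever there are fewer than $r$ of them. This leaves a set $E$ of $M\ge m-2nr=2nr$ edges. In $E$, every tail has out-degree $d^+\ge r$ and every head has in-degree $d^-\ge r$.

Choose $e_1$ uniformly from $E$. Then choose, each time uniformly within $E$, an edge $e_2$ with the same tail as $e_1$, an edge $e_3$ with the same head as $e_2$, and an edge $e_4$ with the same tail as $e_3$. Repetitions are allowed. We write the result as

$$Y_1\xleftarrow{\ e_1\ }X_1\xrightarrow{\ e_2\ }Y_2\xleftarrow{\ e_3\ }X_2\xrightarrow{\ e_4\ }Y_3 .$$

A given walk has probability $1/\big(M\,d^+(X_1)\,d^-(Y_2)\,d^+(X_2)\big)$. So the distribution is invariant under reversal, each $e_i$ is uniform on $E$, and the walk can be generated outwards from any $e_i$.

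The first step is to show that the ends of three consecutive edges are spread out.

**Lemma 9.** For every set $\Pi$ of ordered pairs of nodes,

$$\Pr\big[(X_1,Y_3)\in\Pi\big]\le3\varepsilon+\frac18+\frac{25k^2|\Pi|}{Mr^2}.$$

*Proof.* Call the walk *regular* if the fork $(e_3,e_4)$ is clean and $X_1\notin Pa(Y_3)$. By Lemma 8(a), the fork fails to be clean with probability at most $2\varepsilon$. Given a clean fork, Lemma 8(c) shows that $X_1\in Pa(Y_3)$ has probability at most $\varepsilon$. So the walk is irregular with probability at most $3\varepsilon$.

Put $p(x',x)=\Pr[X_1=x\mid X_2=x']$. Extend the walk by a uniformly chosen edge $X_3\to Y_3$ of $E$. Given $X_2$, the nodes $X_1$ and $X_3$ are independent and identically distributed. They can only coincide if the walk is irregular. Hence

$$\mathbb E\,p(X_2,X_1)=\Pr[X_3=X_1]\le\frac{3\varepsilon}r=\frac{3k}{r^2}.$$

By Markov's inequality, $p(X_2,X_1)>24k/r^2$ has probability at most $1/8$. We set these walks and the irregular ones aside.

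Fix $(x,y)\in\Pi$, and consider the remaining walks with $X_1=x$ and $Y_3=y$. If there are any, then $y$ clears $x$ by Lemma 8(d), and $J(y,x)$ is defined. There are two cases.

- $X_2\in Sep(y,x)$. By Lemma 8(b) there are at most $k$ choices for $e_4$, each of probability $1/M$. Given $e_4$, the event $X_1=x$ has probability $p(X_2,x)\le24k/r^2$. The total is at most $24k^2/(Mr^2)$.
- $X_2\notin Sep(y,x)$. The node $Y_2$ does not occur in $J(y,x)$, by Lemma 8(c). Conditioning on it opens $x\to Y_2\leftarrow X_2\to y$, so it destroys $J(y,x)$. There are at most $k$ choices for $e_2$ by Lemma 8(a), then at most $k$ for $e_3$ by Lemma 8(c), and these determine $e_4$. The total is at most $k^2/(Mr^2)$.

Summing over $\Pi$ gives the bound. □

Call the walk *useful* if both its forks are clean, $J(Y_3,Y_1)$ is defined, and $Y_2$ destroys it.

**Lemma 10.** The walk is useful with probability at least $1/2$.

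*Proof.* Consider three conditions:

1. the walk is regular and the fork $(e_1,e_2)$ is clean;
2. $Y_1$ and $Y_3$ clear each other, so that $J(Y_3,Y_1)$ is defined;
3. $X_2\notin Sep(Y_3,Y_1)$.

If all hold, then $Y_2\notin\{Y_1,Y_3\}$, and none of $X_1,Y_2,X_2$ lies in $Sep(Y_3,Y_1)\subseteq Pa(Y_3)$. Conditioning on $Y_2$ then opens the walk, so it is useful.

Condition 1 fails with probability at most $5\varepsilon$. Given $e_2,e_3,e_4$ with $(e_3,e_4)$ clean, Lemma 8(d) shows that $Y_3$ fails to clear $Y_1$ with probability at most $\varepsilon$. The same holds in reverse. So conditions 1 and 2 both hold except with probability $7\varepsilon$.

For an edge $e=(X\to Y)$ of $E$, put

$$\Omega(e)=\{T:\ Y\text{ clears }T,\ J(Y,T)\text{ is defined},\ X\in Sep(Y,T)\}.$$

If conditions 1 and 2 hold but 3 fails, then $Y_1\in\Omega(e_4)$. By Lemma 8(b), $\sum_{e\in E}|\Omega(e)|\le kn^2$.

Independently of the walk, choose for each tail $x$ a uniform edge $g(x)\in E$ out of $x$. Let $\Pi=\{(x,T):T\in\Omega(g(x))\}$, so that $\mathbb E|\Pi|\le kn^2/r$. Replacing $e_4$ by $g(X_2)$ does not change the distribution of the walk. Applying Lemma 9 to the reversed walk and averaging over $g$ gives

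$$\Pr[Y_1\in\Omega(e_4)]=\Pr[(X_2,Y_1)\in\Pi]\le3\varepsilon+\frac18+\frac{25k^3n^2}{Mr^3}\le3\varepsilon+\frac18+\frac1{640}.$$

The total failure probability is at most $10\varepsilon+1/8+1/640<1/2$. □

**Lemma 11.** Some set of at most $15n+17(n/r)^{5/3}$ minimal independencies orients at least $m/40$ edges of $F$.

*Proof.* For an ordered fork $(e_1,e_2)$ in $E$, let $\mathbf T(e_1,e_2)$ be the set of end nodes $Y_3$ of its useful continuations. Call the fork *rich* if its continuation is useful with probability at least $1/4$. By Lemma 10, $(e_1,e_2)$ is rich with probability at least $1/3$. By Lemma 8(c), the useful continuations that end in any one node have total probability at most $k/r^2$. So a rich fork has $|\mathbf T(e_1,e_2)|\ge r^2/(4k)$.

Draw three lists of independent uniform nodes: $L$ and $L'$ of length $\lceil6n/r\rceil$, and $R$ of length $\lceil24kn/r^2\rceil$. For each tail $x$, let $f(x)$ be the edge of $E$ out of $x$ whose head comes first in $L$. If there is none, which has probability at most $\exp(-6)$, choose $f(x)$ uniformly among the edges of $E$ out of $x$. By symmetry, $f(x)$ is uniform among these edges. Define $f'(x)$ from $L'$ in the same way.

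Let $\mathcal I$ consist of

- $J(Y,Y')$ for the heads $Y,Y'$ of each clean fork $(f(x),f'(x))$;
- $J(T,Y)$, where defined, for all $T$ in $R$ and all $Y$ in $L$ or $L'$.

Then

$$|\mathcal I|\le n+\frac{14n}r\Big(\frac{24kn}{r^2}+1\Big)\le15n+17\Big(\frac nr\Big)^{5/3}.$$

Now let $e=(x\to y)$ be a uniform edge of $E$, independent of these choices. Each of the forks $(f(x),e)$, $(f'(x),e)$ and $(f(x),f'(x))$ is distributed as $(e_1,e_2)$. Given $e$, the first two are independent and identically distributed. By Jensen's inequality, both are rich with probability at least $1/9$. The third is clean except with probability $2\varepsilon\le1/20$. The list $R$ misses the set $\mathbf T$ of a given rich fork with probability at most $\exp(-6)$.

So, with probability at least $1/9-1/20-4\exp(-6)>1/20$, all of the following hold:

- the fork $(f(x),f'(x))$ is clean;
- its heads $Y$ and $Y'$ appear in $L$ and $L'$ respectively;
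- $R$ meets both $\mathbf T(f(x),e)$ and $\mathbf T(f'(x),e)$.

In that case $y$ destroys members $J(T,Y)$ and $J(T',Y')$ of $\mathcal I$. Rule (1) gives $y\not\Rightarrow Y$ and $y\not\Rightarrow Y'$. The common parent $x$ lies in $Sep(Y,Y')$, so rule (3) orients $e$.

The expected number of oriented edges is therefore at least $M/20\ge m/40$, and some outcome attains this. □

For the lower bound we use a theorem of Conlon [16]: there is a constant $\ell$ such that, for every $n$, some graph on $n$ nodes has $\Omega(n^{5/4})$ edges and at most $\ell$ paths of length four between any two nodes. This density is best possible by [17]. The counting above is in the spirit of that result and of its refinement in [18].

**Lemma 12.** Let $\Gamma$ be a bipartite graph with parts $\mathbf X$ and $\mathbf Y$ and no node of degree one. Suppose any two nodes are joined by at most $\ell$ paths of each of the lengths 2, 3 and 4. Let $\mathcal G$ be $\Gamma$ with all edges directed from $\mathbf X$ to $\mathbf Y$. Then every arrowhead complete set of minimal independencies has at least $|E(\Gamma)|/(9\ell)$ members.

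*Proof.* Every edge is a v-edge. For nonadjacent $U,V$, the set $\mathbf C\subseteq\mathbf X$ of their common parents separates them and is contained in every separating set. So it is their only minimal separating set.

For an edge $e=(X\to Y)$, let $\mathcal G_e$ be $\mathcal G$ with new edges $X'\to X$ from all other parents $X'$ of $Y$. This is a DAG in which $e$ is covered. By Lemma 1, an arrowhead complete set has a member $[U\perp\!\!\!\perp V\mid\mathbf C]$ that fails in $\mathcal G_e$. We claim that $e$ lies on a path of length at most four between $U$ and $V$ in $\Gamma$. Each member then accounts for at most $(2+3+4)\ell$ edges, which proves the lemma.

Let $\pi$ be a path that connects $U$ and $V$ in $\mathcal G_e$ given $\mathbf C$. Nodes of $\mathbf Y$ are childless and outside $\mathbf C$, so all interior nodes of $\pi$ lie in $\mathbf X$. The path uses a new edge, since otherwise it has no collider and connects in $\mathcal G$ too. The new edges form a star on $Pa(Y)$. So the part of $\pi$ inside $\mathbf X$ has the form $X\leftarrow X'$ or $X''\to X\leftarrow X'$.

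The node $Y$ is not an endpoint. For if $U=Y$, then $V$ is not in the star. Its neighbour on $\pi$ is then a common parent of $U$ and $V$, which blocks $\pi$.

In the first form, inserting $Y$ between $X$ and $X'$ gives the required path. In the second form, the collider $X$ has no other descendant in $\mathbf X$, so $X\in\mathbf C$. Then $U$ and $V$ are both children of $X$. Taking $V$ to be the end next to $X'$, the required path is $\langle U,X,Y,X',V\rangle$. □

*Proof of Theorem 1.* (a) Start with $F$ equal to the set of all v-edges, and repeat the following while $|F|\ge4n^{5/4}$. If $F$ is not hard, take at most three minimal independencies that orient more than $k$ of its edges. If $F$ is hard, take the set from Lemma 11. Remove the oriented edges from $F$.

A step belongs to phase $j\ge0$ if it starts with $2^j\le r/n^{1/4}<2^{j+1}$. There are at most $\log_2n$ phases. In phase $j$ we have $|F|<2^{j+3}n^{5/4}$ and $k\ge2^{4j/3}/20$. So the phase has at most $160\cdot2^{-j/3}n^{5/4}$ steps of the first kind. It has at most 28 steps of the second kind, because $(39/40)^{28}<1/2$, and each uses at most $15n+17\cdot2^{-5j/3}n^{5/4}$ independencies. The sum over all phases is $O(n^{5/4})$. Each of the fewer than $4n^{5/4}$ remaining v-edges $e$ is oriented by $I_e$.

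For the other invariant arrowheads, go through the nodes $Y$ in order and apply Lemma 7, adding one minimal independence per node.

In case (α), take a minimal independence between $Z$ and $Z'$. It is destroyed by $Y$. If $X\in\mathbf P(Y)$ and $X\to Y$ is not a v-edge, then $X$ is adjacent to $Z$ and $Z'$ and lies in the separating set $\mathbf W$. So $X$ is a noncollider between them and lies in every separating set. Rule (1) orients $X\to Y$.

In case (β), take a minimal independence between $Z$ and $Y$. We have already derived $X\not\Rightarrow Z$. Rule (2) gives $Y\not\Rightarrow Z$, and rule (3) orients all edges from $\mathbf P(Y)$.

(b) Take Conlon's graph and keep a bipartite subgraph with at least half of its edges. Repeatedly delete all edges at any node of degree at most $2\ell+3$. This loses $O(n)$ edges, so $\Omega(n^{5/4})$ remain.

Suppose $\ell+1$ paths of length $j\in\{2,3\}$ join $u$ and $v$. They contain at most $2\ell+3$ nodes besides $u$. So they can all be extended by one further neighbour of $u$, giving $\ell+1$ paths of length $j+1$ with common ends. The bound for length four thus implies the bounds for lengths three and two, and Lemma 12 applies. □

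The rivals in Lemma 12 have no hidden or selection nodes. So for DAGs the answer remains $\Theta(n^{5/4})$ even if the inference may assume that there are none.

## 6 Extensions

Theorem 1(a) involves three choices: the rules, the minimality of the independencies, and the absence of bidirected edges. Changing any of them changes the exponent.

First, the two rules of [1] are complete, but they can need far more independencies than logic requires.

**Lemma 13.** For every $n$ divisible by four, there is a DAG on $n$ nodes in which rules (1) and (2) need at least $n^2/8$ minimal independencies to derive all invariant arrowheads.

*Proof.* Take a complete DAG on a set $\mathbf X$ of $n/2$ nodes. For $j=1,\dots,n/4$, add nodes $Z_j$ and $Y_j$, with $Pa(Y_j)=\mathbf X\cup\{Z_j\}$. There are two kinds of minimal independencies. The marginal ones separate some $Z_j$ from a node other than $Y_j$. The others are $[Y_j\perp\!\!\!\perp Y_l\mid\mathbf X]$.

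Those of the second kind have no destroyers. They cannot trigger rule (2) either, since every $X\in\mathbf X$ causes both $Y_j$ and $Y_l$. The independence $X\perp\!\!\!\perp Z_j$ is destroyed only by $Y_j$. So each v-edge $X\to Y_j$ needs its own independence. □

Second, minimality itself has a price, because a large conditioning set lets rule (1) reach many nodes at once.

**Theorem 2.** For every unconfounded MAG on $n\ge3$ nodes, some set of at most $n-2$ independencies, not necessarily minimal, derives all invariant arrowheads. For some DAG on $n$ nodes, no smaller set is arrowhead complete.

*Proof.* Go through the nodes $Y$ in order and apply Lemma 7. In case (α), $Y$ destroys $Z\perp\!\!\!\perp Z'\mid\mathbf W$, and rule (1) orients all edges from $\mathbf P(Y)$. In case (β), one independence suffices as in the proof of Theorem 1. In both cases at least two nodes precede $Y$, so at most $n-2$ independencies are used.

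For the lower bound take $A\to C\leftarrow B$, with $C\to D_i$ for $i=1,\dots,n-3$. All arrowheads are invariant. Every independence other than $A\perp\!\!\!\perp B\mid\varnothing$ has some $D_i$ as an endpoint and $C$ in its conditioning set.

Adding $A\to B$ makes $B\to C$ covered, and breaks only the independence between $A$ and $B$. Adding $A\to D_i$ and $B\to D_i$ makes $C\to D_i$ covered, and breaks only independencies between $D_i$ and $A$ or $B$. These $n-2$ classes of independencies are disjoint. By Lemma 1, an arrowhead complete set meets each of them. □

Third, with bidirected edges neither stronger rules nor larger conditioning sets avoid a quadratic count.

**Theorem 3.** Every MAG on $n$ nodes has an arrowhead complete set of at most $\binom n2$ minimal independencies. For some MAG on $n$ nodes, every arrowhead complete set of independencies, minimal or not, has at least $\lfloor n/5\rfloor^2$ members.

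*Proof.* The upper bound is [1, Lemma 11]. For the lower bound, take sets $\mathbf X,\mathbf Y,\mathbf Z$ of $q=\lfloor n/5\rfloor$ nodes each. Give every $T\in\mathbf X\cup\mathbf Z$ its own parent $T^\circ$, and leave any remaining nodes isolated. Add bidirected edges

- between any two nodes of $\mathbf X\cup\mathbf Y$;
- between $Y_i$ and $Z_i$, for each $i$;
- between $T^\circ$ and $T'$, for all distinct $T,T'\in\mathbf X\cup\mathbf Z$.

This graph $\mathcal G$ is ancestral. An inducing path between nonadjacent $U$ and $V$ could only have $U^\circ$ and $V^\circ$ as interior nodes. These are nonadjacent, and neither is a collider between $U$ and $V$. So $\mathcal G$ is maximal [3]. Each $Z_i\leftrightarrow Y_i\leftrightarrow X_j$ is an unshielded collider, so $Y_i\not\Rightarrow X_j$ must be certified for all $i,j$.

Read the bidirected edges as hidden common causes, and add the edge $Y_i\to X_j$. This gives a causal DAG with all dependencies of $\mathcal G$. So an arrowhead complete set has a member $U\perp\!\!\!\perp V\mid\mathbf W$ that fails in it. We claim that $X_j$ and $Z_i$ occur in this member, and that no other node of $\mathbf X\cup\mathbf Z$ does. The $q^2$ pairs $(i,j)$ then need distinct members.

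Take an open walk between $U$ and $V$, and remove each use of the new edge as follows. If its end $Y_i$ is an endpoint of the walk, replace it by $Y_i\leftrightarrow X_j$. Otherwise the walk continues from $Y_i$ to a node $N$, with an arrowhead at $N$. Replace these two edges by $N\leftrightarrow X_j$, or delete them if $N=X_j$. The walk stays open, since all edges at $X_j$ point into it.

The only edge outside $\mathcal G$ that can arise is $Z_i\leftrightarrow X_j$. It must arise, because the independence holds in $\mathcal G$. All edges at $Z_i$ and $X_j$ point into these nodes, so each is an endpoint or a collider. Hence both occur in the independence.

Suppose a third node $T\in\mathbf X\cup\mathbf Z$ also occurs. Replace each use of $Z_i\leftrightarrow X_j$ by $Z_i\leftrightarrow T^\circ\leftrightarrow X_j$. The result is a walk in $\mathcal G$ with no noncollider in $\mathbf W$ and all colliders in $An(\{U,V\}\cup\mathbf W)$. This contradicts $U\perp\!\!\!\perp V\mid\mathbf W$. □

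## 7 Conclusion

For general ancestral graphs, one independence per separable pair is optimal up to a constant factor. Without bidirected edges, the arrowheads need only $O(n^{5/4})$ minimal independencies, even when there are quadratically many of them, and no sound method of inference improves the exponent. Rules (3) and (4) add no invariant arrowheads to those found in [1], but the two original rules cannot achieve this saving on their own.

The results also show a cost of keeping conditioning sets minimal: it can raise the number of accepted independencies from $n-2$ to order $n^{5/4}$. We have not optimized the constants, and have not addressed how to find a small set without first learning the graph. It also remains open how the count grows from $n^{5/4}$ to $n^2$ as hidden common causes are added.
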